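# Minimal Input-Output OOMs

Claude

*Autonomous unpublished manuscript*

### A short proof of the minimality and equivalence theorems by a rank-one reduction

## Summary

Thon [12] showed that an input-output observable operator model (IO-OOM) has minimal dimension exactly when its effective state space is full, and that equivalent minimal models differ only by a change of basis preserving column sums. This report gives a self-contained proof of both theorems from two short matrix computations. Its only construction inserts a matrix $I-vu$ between the operators to remove one dimension. The same step handles unreachable and unobservable directions, and its result is an IO-OOM without any renormalization.

## Contents

1. Introduction
   - 1.1 Controlled stochastic processes and notation
2. The basics of IO-OOMs
   - 2.1 Minimality and equivalence of IO-OOMs
   - 2.2 Reducing a given IO-OOM
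3. Conclusion

References

## 1 Introduction

In this report we reprove the two main results of [12], the minimality theorem and the equivalence theorem for IO-OOMs. Both are versions of classical results on weighted automata that go back to Schützenberger [11]. Most of the work lies in showing that a model whose effective state space is not full can be made smaller.

The short proofs known to us do this in one of two ways. The first builds a canonical model on an auxiliary space, either a space of functions on words ([1], [2], [5]) or a quotient of the reachable space ([4], [8]). The proof in [12] is of this kind, with an orthogonal complement in place of the quotient. The second performs two reductions, one to the span of the state vectors and one to the span of the evaluation functionals ([7], [13]). The most succinct complete account of this that we know is Kiefer's [6, Section 3]. Either way, one takes an invariant space and induces operators on it. For IO-OOMs, one must then also choose coordinates in which the evaluation functional is the vector of ones.

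We show that these steps can be dropped. A single linear relation among the coordinates yields a singular matrix with column sums one, which can be inserted at every time step without changing any probability. Deleting a column of this matrix gives the smaller IO-OOM. This is proposition 1, the contribution of this report. Its precursors are credited in remark 2. The other half of the proof, lemma 1, is the classical similarity argument (cf. [3], [1] and [6, Theorem 3.7]), which we include in full.

### 1.1 Controlled stochastic processes and notation

We keep the notation of [12]. Let $A$ and $O$ be finite sets of inputs and outputs. Barred letters denote words over $A\times O$, and $\varepsilon$ is the empty word. A *controlled stochastic process* (CSP) is a nonnegative function $P_o$ on these words with $P_o(\varepsilon)=1$ and $P_o(\bar h)=\sum_{o\in O}P_o(\bar h a o)$ for all $\bar h$ and all $a\in A$.

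We write $e_i$ for the standard unit column vectors and $\mathbf 1$ for a row of ones whose length is given by the context. Thus $\mathbf 1X=\mathbf 1$ says that every column of the matrix $X$ sums to one, whether or not $X$ is square.

## 2 The basics of IO-OOMs

**Definition 1.** A *$d$-dimensional IO-OOM* $\mathcal M=(\{\tau_{a,o}\},w_0)$ consists of matrices $\tau_{a,o}\in\mathbb R^{d\times d}$, for $a\in A$ and $o\in O$, and a vector $w_0\in\mathbb R^d$, such that

- (i) $\mathbf 1w_0=1$,
- (ii) $\mathbf 1\sum_{o\in O}\tau_{a,o}=\mathbf 1$ for every $a\in A$,
- (iii) $P_o(\bar s):=\mathbf 1\tau_{\bar s}w_0\ge 0$ for every word $\bar s$.

Here $\tau_{\bar s}=\tau_{s_n}\cdots\tau_{s_1}$ for $\bar s=s_1\dots s_n$ with $s_i\in A\times O$, and $\tau_\varepsilon=I$.

The three conditions make $P_o$ a CSP.

### 2.1 Minimality and equivalence of IO-OOMs

**Definition 2.** Two IO-OOMs are *equivalent*, written $\mathcal M\equiv\mathcal M'$, if they have the same function $P_o$. An IO-OOM is *minimal dimensional* if no equivalent IO-OOM has smaller dimension.

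**Definition 3.** For a $d$-dimensional IO-OOM $\mathcal M$, let

$$S=\operatorname{span}\{\tau_{\bar s}w_0\},\qquad K=\operatorname{span}\{(\mathbf 1\tau_{\bar s})^\top\},\qquad S_0=S\cap K^\perp,$$

where $\bar s$ ranges over all words. The *effective state space* is $W=S\cap S_0^\perp$, and $\dim_{\rm eff}\mathcal M:=\dim W=\dim S-\dim S_0$. We call $\mathcal M$ *full* if $S=K=\mathbb R^d$.

The equality $\dim_{\rm eff}\mathcal M=d$ means that $S=\mathbb R^d$ and $S_0=\{0\}$, so it holds exactly when $\mathcal M$ is full.

**Proposition 1.** *A $d$-dimensional IO-OOM $\mathcal M$ that is not full is equivalent to a $(d-1)$-dimensional IO-OOM $\mathcal M'$.*

*Proof.* We first choose a row vector $u$ and a column vector $v$ with

$$uv=1,\qquad \mathbf 1v=0,\qquad (\mathbf 1\tau_{\bar c}\,v)(u\,\tau_{\bar q}w_0)=0\quad\text{for all words }\bar c,\bar q. \tag{1}$$

- If $K\neq\mathbb R^d$, take a nonzero $v\perp K$ and any $u$ with $uv=1$. Then $\mathbf 1v=0$ because $\mathbf 1^\top\in K$.
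- Otherwise $S\ne\mathbb R^d$, and we take a nonzero $u$ vanishing on $S$. Since $uw_0=0$ and $\mathbf 1w_0=1$, the row $u$ is not a multiple of $\mathbf 1$. So it has entries $u_i\neq u_j$, and we take $v=(e_i-e_j)/(u_i-u_j)$.

*Construction of $\mathcal M'$:* The matrix $E=I-vu$ satisfies $\mathbf 1E=\mathbf 1$ and $Ev=0$. Hence some column of $E$ is a linear combination of the others. Deleting it leaves a $d\times(d-1)$ matrix $R$, with $E=RL$ for some $(d-1)\times d$ matrix $L$. The columns of $R$ are columns of $E$, so $\mathbf 1R=\mathbf 1$, and therefore $\mathbf 1L=\mathbf 1RL=\mathbf 1$. It follows that

$$\mathcal M'=(\{L\tau_{a,o}R\},\,Lw_0)$$

satisfies (i) and (ii).

*$\mathcal M'$ is an IO-OOM equivalent to $\mathcal M$:* For $\bar s=s_1\dots s_n$, the identities $\mathbf 1L=\mathbf 1$ and $RL=I-vu$ give

$$\mathbf 1\tau'_{\bar s}w'_0=\mathbf 1\,\tau_{s_n}(I-vu)\cdots\tau_{s_1}(I-vu)\,w_0. \tag{2}$$

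Multiply out. Every term containing a factor $vu$ begins with a scalar $\mathbf 1\tau_{\bar c}v$ and ends with a scalar $u\tau_{\bar q}w_0$, so it vanishes by (1). The only other term is $\mathbf 1\tau_{\bar s}w_0=P_o(\bar s)$. This proves (iii) and the equivalence. $\square$

**Lemma 1.** *Let $\mathcal M\equiv\mathcal M'$ have dimensions $d$ and $d'$, and let $\mathcal M$ be full. Then $d\le d'$. If $d=d'$, there is an invertible matrix $\sigma$ with $\mathbf 1\sigma=\mathbf 1$ and $\mathcal M'=(\{\sigma\tau_{a,o}\sigma^{-1}\},\sigma w_0)$.*

*Proof.* Since $\mathcal M$ is full, there are words $\bar c_1,\dots,\bar c_d$ and $\bar q_1,\dots,\bar q_d$ such that the matrix $\Pi$ with rows $\mathbf 1\tau_{\bar c_i}$ and the matrix $\Phi$ with columns $\tau_{\bar q_j}w_0$ are invertible. Form $\Pi'$ and $\Phi'$ from $\mathcal M'$ with the same words. The entries of $\Pi\tau_{\bar s}\Phi$, $\Pi w_0$ and $\mathbf 1\Phi$ are $P_o(\bar q_j\bar s\bar c_i)$, $P_o(\bar c_i)$ and $P_o(\bar q_j)$, so these matrices equal their primed counterparts. With $\rho=\Pi^{-1}\Pi'$ and $\sigma=\Phi'\Phi^{-1}$, this reads

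$$\rho\,\tau'_{\bar s}\,\sigma=\tau_{\bar s},\qquad \rho w'_0=w_0,\qquad \mathbf 1\sigma=\mathbf 1. \tag{3}$$

Taking $\bar s=\varepsilon$ gives $\rho\sigma=I_d$, so $d\le d'$. If $d=d'$, then $\rho=\sigma^{-1}$, and (3) is the claim. $\square$

Theorems 1 and 2 of [12] follow at once.

**Theorem 1.** *An IO-OOM $\mathcal M$ is minimal dimensional iff $\dim\mathcal M=\dim_{\rm eff}\mathcal M$. Equivalently, the vectors $\tau_{\bar s}w_0$ span $\mathbb R^{\dim\mathcal M}$, and so do the vectors $(\mathbf 1\tau_{\bar s})^\top$.*

*Proof.* Both conditions say that $\mathcal M$ is full. A minimal dimensional IO-OOM is full by proposition 1, and a full one is minimal dimensional by lemma 1. $\square$

**Theorem 2.** *For minimal dimensional IO-OOMs $\mathcal M=(\{\tau_{a,o}\},w_0)$ and $\mathcal M'$, we have $\mathcal M\equiv\mathcal M'$ iff their dimensions agree and $\mathcal M'=(\{\sigma\tau_{a,o}\sigma^{-1}\},\sigma w_0)$ for an invertible $\sigma$ with $\mathbf 1\sigma=\mathbf 1$.*

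*Proof.* If $\mathcal M\equiv\mathcal M'$, the dimensions agree by minimality and $\mathcal M$ is full by proposition 1, so lemma 1 gives $\sigma$. Conversely, given $\sigma$, we have $\mathbf 1\tau'_{\bar s}w'_0=\mathbf 1\sigma\tau_{\bar s}w_0=\mathbf 1\tau_{\bar s}w_0$. $\square$

### 2.2 Reducing a given IO-OOM

The proofs of the two theorems are now complete. The minimality theorem in [12] comes with a procedure that reduces any IO-OOM to its effective dimension [12, Proposition 3]. We obtain such a procedure too.

**Corollary 1.** *Starting from a $d$-dimensional IO-OOM $\mathcal M$, repeated use of proposition 1 ends in an equivalent minimal dimensional IO-OOM $\mathcal M'$ with $\dim\mathcal M'=\dim_{\rm eff}\mathcal M'=\dim_{\rm eff}\mathcal M$. Each step is a finite linear algebra computation.*

*Proof.* Each step lowers the dimension, so we reach a full, hence minimal dimensional, $\mathcal M'\equiv\mathcal M$.

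The span of the vectors $\tau_{\bar s}w_0$ with $|\bar s|\le n$ has dimension one for $n=0$. Once it fails to grow with $n$, it is invariant under all $\tau_{a,o}$ and equals $S$. So the words of length less than $d$ suffice to span $S$, and likewise $K$. Hence $u$, $v$ and $L$ are found from finite linear systems.

Finally, form $\Pi,\Phi,\Pi',\Phi'$ as in lemma 1, but from all words of length less than $d$. Then $\Phi$ has range $S$ and $\Pi$ has kernel $K^\perp$, so

$$\operatorname{rank}\Pi\Phi=\dim S-\dim S_0=\dim_{\rm eff}\mathcal M.$$

The same holds for $\mathcal M'$, since $\dim\mathcal M'\le d$. As $\Pi\Phi=\Pi'\Phi'$, the effective dimensions agree. $\square$

In particular, every IO-OOM of dimension $\dim_{\rm eff}\mathcal M$ that is equivalent to $\mathcal M$ is minimal dimensional, including the one constructed in [12].

We add two remarks on the relation to earlier proofs.

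*Remark 1.* The following parts of the earlier proofs are no longer needed.

- The proof in [12] normalizes a basis of $W$ by an induction that uses nonnegativity, and establishes three identities for the projection onto $W$. It then checks the axioms and computes the effective dimension of the new model.
- The proof in [6] constructs forward and backward conjugates from bases of two invariant spaces. It shows that they are equivalent to the original and have the respective spanning property, and it compares their size with the rank of the infinite Hankel matrix (Propositions 3.1 and 3.3–3.5 there). For IO-OOMs, the normalization must be added.
- A proof by a canonical model introduces an auxiliary space, checks that the operators act on it, relates it to the given model by an intertwining map, and returns to matrices through a normalized basis.

Proposition 1 uses one vector orthogonal to $S$ or to $K$, and the expansion of (2). It never asks whether the range or the kernel of $E$ is invariant, so there are no operators to induce. The two reasons for non-minimality differ only in the choice of $u$ and $v$, and the whole normalization is the condition $\mathbf 1v=0$.

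*Remark 2.* The ingredients of proposition 1 have precursors. The matrix $I-vu$ is the simplest case of Wedderburn's rank reduction [14]. Removing a state that behaves like a mixture of other states is familiar from probabilistic automata ([9]; see the example in [7, Section 1]), and is close to our case $K\ne\mathbb R^d$. Stepwise minimization, with separate row and column steps, appears in [10]. Projections are inserted between the operators in [12] and [13]. What we have not found in the literature is the combination used here: one rank-one correction, chosen as in (1), that covers both cases and preserves the IO-OOM conditions when it is factored through its own columns.

## 3 Conclusion

We have derived the minimality and equivalence theorems for IO-OOMs, together with a reduction procedure, from one rank-one reduction step and the classical similarity computation. The argument is considerably shorter than that of [12]. The best proofs for weighted automata are already short, and the gain over them is mainly in what has to be constructed: we need no auxiliary space, no induced operators, no infinite Hankel matrix and no normalizing change of basis.

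The simplification concerns the proof and brings no gain in running time. For numerical work, the stable cubic-time algorithm of [7] remains the better choice.
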